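\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Second-Order Capacity of Memory-Limited\\ Distributed Storage with Many Large Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much data can be kept on independently accessed nodes with an arbitrary memory profile, when each of $K$ objects of equal size must be exactly recoverable with probability $1-\eps$. All codes are allowed, including nonlinear codes that mix the objects. Let $C$ and $V$ be the mean and the variance of the accessed memory, in units of the largest node. We prove that, for fixed $\eps$, $K\to\infty$ and $V/K\to\infty$, the largest total size is
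$C+(\psi(\eps)+o(1))\sqrt{KV}$, where $\psi(\eps)=\int_{Q^{-1}(\eps)}^\infty Q(t)\,dt$.
The coefficient is positive for every $\eps$, so the system can hold more than a collector reads on average, and separate coding of the objects never attains it. For $N$ identical nodes we deduce that the strong converse holds if and only if $K=o(N)$. Finally, for unequal sizes and for failure targets bounded away from $0$ and $1$, the second-order term in the same limit is the value of a concave allocation problem.
\end{abstract}

\section{Introduction}

A distributed storage system (DSS), such as a wireless caching network, keeps a library of objects on nodes that have limited memory and are not always reachable. A user normally wants one object, so the natural guarantee is a recovery probability for each object. The basic design question is how large the library can be under this guarantee.

Andriyanova and Olmos \cite{ao} brought memory limits into the allocation problem of \cite{ldh}. They studied one object by means of a Q-function approximation, discussed two separately encoded objects, and left the multi-object case for future work. In this paper we treat that case, and we optimize over all codes rather than over allocations only. Recovery is then no longer a threshold event for a weighted sum, so the central limit theorem by itself gives no converse.

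Let $C$ and $V$ be the mean and the variance of the accessed memory, in units of the largest node. With independent access, one object with failure probability $\eps$ can have size $C-Q^{-1}(\eps)\sqrt V+O(1)$. For $\eps<1/2$ reliability therefore costs a margin below $C$, and one may expect a library to need a similar margin.

Our first contribution is to show that it does not, and to find the exact law. For $K$ objects of equal size, fixed $\eps$, $K\to\infty$ and $V/K\to\infty$, the largest total size is
\begin{equation}\label{eq:law}
C+(\psi(\eps)+o(1))\sqrt{KV},\qquad \psi(\eps)=\int_{Q^{-1}(\eps)}^{\infty}Q(t)\,dt>0 .
\end{equation}
For identical nodes with a fixed access probability, $V/K\to\infty$ says that an object is large compared with a node. Nothing else is assumed about the memory profile or the access probabilities. The main work is the converse, which rests on an isoperimetric argument for $K$ recovery events at once. For small $\eps$ and large enough $V/K$, our bounds also locate the number of objects at which the Q-function law gives way to \eqref{eq:law} (Section~\ref{sec:arb}).

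Our second contribution concerns $N$ identical nodes. We show that $C$ is the first-order limit precisely when $K=o(N)$ (Section~\ref{sec:const}). The third one is an extension of \eqref{eq:law} to unequal sizes and targets, where the optimization over all codes reduces to a concave allocation problem (Section~\ref{sec:ext}). The proofs are given in the appendices.

\section{Storage of Multiple Objects Revisited}

\subsection{System Model and State of the Art}

Node $i\in[N]=\{1,\dots,N\}$ has memory $M_i>0$. We choose the unit so that $\max_iM_i=1$. The collector reaches a random set $S\subseteq[N]$, which contains each node $i$ independently with probability $p_i\in(0,1)$. Put $q_i=1-p_i$.

The objects $W_1,\dots,W_K$ are independent and uniform on finite sets, and $s_k=H(W_k)$ is the size of object $k$. A \emph{code} stores in node $i$ a function $X_i$ of $(W_1,\dots,W_K)$ whose alphabet has logarithm at most $M_i$. Sizes and entropies are measured in a common base, which the code may choose. Thus, as in \cite{ao,ldh}, data can be divided arbitrarily finely. The set of objects that $S$ fails to recover is
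\[
F(S)=\{k: H(W_k\mid X_S)>0\},\qquad X_S=(X_i)_{i\in S}.
\]
The code \emph{meets the targets} $\eps_1,\dots,\eps_K$ if $\prob(k\in F(S))\le\eps_k$ for every $k$. The code is fixed, and the probability refers to $S$ only. The \emph{maximum load} $L^*(K,\eps)$ is the supremum of $K\min_ks_k$ over the codes that meet the common target $\eps$.

\begin{notation}
We write
\[
C=\sum_ip_iM_i,\qquad V=\sum_ip_iq_iM_i^2,\qquad \nu=V/K .
\]
Let $\xi$ be a standard normal variable, with density $\varphi$ and tail $Q$. Put $\tau=Q^{-1}(\eps)$ and
\[
I(\eps)=\varphi(\tau),\qquad \psi(\eps)=\E(\xi-\tau)^+=\varphi(\tau)-\eps\tau .
\]
\end{notation}

This is the function $\psi$ of \eqref{eq:law}. The function $I$ is concave and symmetric about $1/2$, it vanishes at $0$ and $1$, and
\begin{equation}\label{eq:psi}
II''=-1,\qquad \psi'(\eps)=\eps/I(\eps),\qquad \psi(1-\eps)=\psi(\eps)+\tau .
\end{equation}
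In particular $\psi$ is increasing and convex, and $\psi(\eps)>\max\{0,-\tau\}$.

Allocations for one object are studied in \cite{ldh} for equal $p_i$ and in \cite{ncd} for unequal $p_i$. In our model, MDS coding and the normal approximation give $L^*(1,\eps)=C-\tau\sqrt V+O(1)$. This is the counterpart of the dispersion formula for the erasure channel \cite{ppv}. For several objects, \cite{ao} maximizes a weighted sum of two recovery probabilities. Roshandeh et al.\ \cite{rnat} add a minimum recovery probability for each class of data and optimize over minimal spreading allocations. Both papers encode the objects separately.

Separate coding is known to be optimal when each object must be recoverable from \emph{every} set of nodes of a prescribed cardinality \cite{pet,yz}. Partial recovery under random erasures is studied in \cite{rp}, at first order and under an average bit error criterion. The counting bound used there for linear codes corresponds here to $L^*\le C/(1-\eps)$. We know of no earlier second-order converse for joint codes with a separate guarantee for each of many objects.

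\subsection{A Q-Function Bound for Separate Coding}

A code is \emph{separate} if node $i$ is divided into parts of sizes $x_{1i},\dots,x_{Ki}$, where part $k$ depends on $W_k$ only. MDS codes with $x_{ki}=M_i/K$ reach the load $C-\tau\sqrt V-O(1)$ for every $K$. The next lemma bounds all other allocations.

\begin{lemma}\label{lem:sep}
A separate code that meets the common target $\eps\in(0,1)$ satisfies
\[
\sum_ks_k\le C+\max\{0,-\tau\}\sqrt{KV}+O(K),
\]
where the implied constant depends only on $\eps$.
\end{lemma}

\subsection{Pooled Codes}\label{sec:pool}

In this subsection all amounts are integer numbers of symbols of a finite field. Choose disjoint groups $U_1,\dots,U_K\subseteq[N]$, thresholds $0\le a_k\le s_k$, and shares $y_i,z_i\ge0$, with $y_i=0$ outside the groups. View $W_k$ as a polynomial of degree less than $s_k$, and evaluate it at distinct points.
\begin{itemize}
\item Each node $i\in U_k$ stores $y_i$ evaluations of $W_k$.
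\item Another $s_k-a_k$ evaluations of each $W_k$ go into a common \emph{pool}, which is not stored directly.
\item Each node $i\in[N]$ stores $z_i$ linear combinations of the pool.
\end{itemize}
Put $Y_k=\sum_{i\in S\cap U_k}y_i$ and $Y_0=\sum_{i\in S}z_i$, and let
\begin{equation}\label{eq:Lambda}
\widehat Y_k=\min\{s_k,\max\{a_k,Y_k\}\},\qquad \Lambda=Y_0+\sum_{k=1}^K\widehat Y_k .
\end{equation}

\begin{lemma}\label{lem:pool}
Over a large enough field, the combinations can be chosen so that $S$ recovers object $k$ whenever $Y_k\ge a_k$ and $\Lambda\ge\sum_js_j$.
\end{lemma}

Lemmas \ref{lem:sep} and \ref{lem:pool} are proved in Appendix~\ref{app:easy}. The gain comes from the maximum in \eqref{eq:Lambda}. An object with $Y_k<a_k$ is lost, but its shortfall below $a_k$ does not use up any of the combinations that the other objects need.

\begin{example}
Take $2K$ nodes of $7$ symbols each, with $p_i=1/2$. Let $|U_k|=2$, $s_k=8$, $a_k=y_i=4$ and $z_i=3$. Then $\E\widehat Y_k=5$ and $\E Y_0=3K$. Add $\lceil K^{2/3}\rceil$ nodes that hold combinations only. By Chebyshev's inequality, $\prob(\Lambda\ge8K)\to1$. So $8K$ symbols are stored, and each object is recovered with probability $3/4-o(1)$, although the collector reads only $(7+o(1))K$ symbols on average. A separate code with this guarantee stores at most $(7+o(1))K$ symbols, because the amount read of each object is symmetric about its mean.
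\end{example}

Combining local and global parities is a standard idea \cite{pyr}. The closest construction we know is that of \cite{yhcd}, which also forms cross parities from extra check symbols of each local code, for the purpose of local access. A second-order gain from giving up unfavorable realizations occurs in variable-length compression with errors \cite{kpv}. There the encoder sees the realization, whereas ours does not see $S$.

\section{Objects of Equal Size in Memory-Limited DSS}

\subsection{Arbitrary Memory Profile}\label{sec:arb}

Our main result is the following.

\begin{theorem}\label{th:main}
Let $0<\eps<1$ and $\nu=V/K\ge1$. Then
\begin{align}
L^*(K,\eps)&\le C+\psi(\eps)\sqrt{KV}-\psi(1-\eps)\sqrt V+O(K\nu^{5/12}),\label{eq:up}\\
L^*(K,\eps)&\ge C+\psi(\eps)\sqrt{KV}-b\sqrt V-O(K\nu^{1/4}),\label{eq:low}
\end{align}
where $b=\psi'(\eps)+\sqrt{\max\{2\ln(2/\eps),\ln K\}}$. The implied constants depend only on $\eps$. The lower bound is obtained with pooled codes.
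\end{theorem}

The remainders should be compared with $\sqrt{KV}=K\nu^{1/2}$. For $K=1$, \eqref{eq:psi} shows that \eqref{eq:up} has the exact coefficient $-\tau$. The two bounds match in the following regimes.

\begin{corollary}\label{cor}
(i) If $\eps$ is fixed, $K\to\infty$ and $\nu\to\infty$, then
\[
L^*(K,\eps)=C+(\psi(\eps)+o(1))\sqrt{KV}.
\]
(ii) For every $\delta>0$ there is $\eps_0>0$ with the following property. If $\eps<\eps_0$ and $\nu$ is large enough in terms of $\eps$ and $\delta$, then for every $K\ge1$
\[
\Big|L^*(K,\eps)-\big(C-\tau\sqrt V+\psi(\eps)\sqrt{KV}\big)\Big|\le\delta\big(\tau\sqrt V+\psi(\eps)\sqrt{KV}\big).
\]
\end{corollary}

The proofs are in Appendix~\ref{app:rest}. By part (i) and Lemma~\ref{lem:sep}, separate coding of many objects has a strictly smaller second-order coefficient for every $\eps$.

Part (ii) shows when joint coding starts to matter. Its two terms balance at $K_0=(\tau/\psi(\eps))^2$, and $K_0\sim(2\eps^{-1}\ln(1/\eps))^2$ as $\eps\to0$. Under the assumptions of (ii), if $K\ll K_0$, no code removes more than a small fraction of the margin $\tau\sqrt V$. If $K\gg K_0$, the margin turns into a much larger surplus.

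\subsection{Constant Memory Profile}\label{sec:const}

Now let all nodes be identical, so that $C=pN$. The strong converse is the statement that a fixed failure probability does not raise the limit of $L^*/N$ above $p$.

\begin{theorem}\label{th:strong}
Fix $p,\eps\in(0,1)$. Let $M_i=1$ and $p_i=p$ for all $i$, and let $K=K(N)$. As $N\to\infty$, $L^*(K,\eps)/N\to p$ if and only if $K/N\to0$. If $K\ge\alpha N$ for a fixed $\alpha>0$, then $\liminf L^*(K,\eps)/N>p$.
\end{theorem}

The proof is also in Appendix~\ref{app:rest}.

\section{Extension: Objects with Unequal Sizes and Targets}\label{sec:ext}

For given sizes $s_k$ and targets $\eps_k$, define
\begin{align*}
(P):\quad \Gamma=\max_{x\ge0}\ &\sum_{k=1}^K\psi(\eps_k)\sqrt{v_k},\qquad v_k=\sum_{i=1}^Np_iq_iM_ix_{ki},\\
\text{subject to }\ &\sum_kx_{ki}\le M_i\ \ \text{for all }i,\qquad \sum_ip_ix_{ki}\le s_k\ \ \text{for all }k .
\end{align*}
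The objective is concave and the constraints are linear. Every feasible $x$ has $\sum_kv_k\le V$. One can read $x_{ki}$ as the memory of node $i$ that is assigned to the group of object $k$.

\begin{theorem}\label{th:gen}
For every $\eta\in(0,1/2]$ there is a constant $c$ with the following property. Let $\nu\ge1$ and $\eps_1,\dots,\eps_K\in[\eta,1-\eta]$. Put $\eps=\max_k\eps_k$, $\eps_{\min}=\min_k\eps_k$ and $b=\psi'(\eps)+\sqrt{\max\{2\ln(2/\eps_{\min}),\ln K\}}$.

(a) Every code with sizes $s_k$ that meets the targets satisfies
\[
\sum_ks_k\le C+\Gamma-\psi(1-\eps)\sqrt V+cK\nu^{5/12}.
\]

(b) If the numbers $s_k\ge0$ satisfy
\[
\sum_ks_k\le C+\Gamma-b\sqrt V-cK\nu^{1/4},
\]
then some pooled code with sizes at least $s_k$ meets the targets.
\end{theorem}

Thus, for fixed $\eta$ and $K,\nu\to\infty$, feasibility is decided by the condition $\sum_ks_k\le C+\Gamma$, up to $o(\sqrt{KV})$.

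Part (b) is proved in Appendix~\ref{app:ach}. Part (a) is proved in Appendix~\ref{app:conv}, along the following lines. The excess of $\sum_ks_k$ over $C$ is at most the mean of the missing information $D(S)=H(W_1,\dots,W_K\mid X_S)$. From an arbitrary code we extract a feasible point of $(P)$, such that the squared gradient of $D$ is at most the sum of $v_k$ over the failed objects, up to a small error. A maximum principle then bounds $D$ by a sum of $K$ distances, one to each recovery event. An isoperimetric inequality bounds the mean of the $k$-th distance by about $\psi(\eps_k)\sqrt{v_k}$. This requires no information about the dependence between the recovery events.

\section{Conclusion}

We have found the second-order term of the maximum load of a memory-limited DSS, over all codes, for fixed $\eps$ and $K,V/K\to\infty$. Three points deserve mention.
\begin{itemize}
\item In this regime $C$ is not an upper limit. The optimum lies above it, linear codes reach it to second order, and they must mix the objects to do so.
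\item For equal objects, the two leading terms depend on the memory profile only through $C$ and $V$. For unequal objects the profile enters through $(P)$.
\item We do not determine the exact coefficient when $K\ge2$ and $\eps$ are both fixed, nor the exact first-order limit when $K$ is of order $N$ or larger. Our codes use large fields, and we have not tried to reduce their complexity.
\end{itemize}

\appendices

\section{Proofs of Lemmas \ref{lem:sep} and \ref{lem:pool}}\label{app:easy}

We use two forms of the Berry--Esseen theorem \cite{shev,gold}. If $Y=\sum_{i\in S}y_i$, with $0\le y_i\le1$, has mean $\mu$ and variance $\sigma^2>0$, then
\begin{equation}\label{eq:BE}
\sup_y\Big|\prob(Y>y)-Q\Big(\frac{y-\mu}{\sigma}\Big)\Big|\le\frac1\sigma,\qquad
\int_{\mathbb R}\Big|\prob(Y>y)-Q\Big(\frac{y-\mu}{\sigma}\Big)\Big|\,dy\le1 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
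Recovery of object $k$ requires $\sum_{i\in S}x_{ki}\ge s_k$. Let this sum have mean $\mu_k$ and variance $\sigma_k^2$. If $\sigma_k\ge2/(1-\eps)$, then \eqref{eq:BE} gives $Q((s_k-\mu_k)/\sigma_k)\ge1-\eps-1/\sigma_k$, so $s_k\le\mu_k-\tau\sigma_k+O(1)$. For smaller $\sigma_k$ the same bound follows from Chebyshev's inequality. Now sum over $k$, using $\sum_k\mu_k\le C$ and $\sum_k\sigma_k^2\le V$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pool}]
Fix $S$. The accessed evaluations confine the pool symbols of object $j$ to an affine space of dimension at most
$\min\{s_j-a_j,(s_j-Y_j)^+\}=s_j-\widehat Y_j$.
So the pool is known up to a linear space that depends only on $S$. If $\Lambda\ge\sum_js_j$, this space has dimension at most $Y_0$. The $Y_0$ accessed combinations are then injective on it, provided that a certain minor does not vanish. This minor is a nonzero polynomial in their coefficients, of degree at most $\sum_js_j$.

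Over a field with more than $2^N\sum_js_j$ elements, one choice of coefficients works for all such $S$. The collector then learns the pool. If $Y_k\ge a_k$, it holds $Y_k+s_k-a_k\ge s_k$ evaluations of $W_k$, which determine $W_k$.
\end{proof}

\section{Proof of Theorem \ref{th:gen}(a)}\label{app:conv}

In this appendix and the next one, implied constants depend only on $\eta$.

\subsection{Preliminaries}

For a function $h$ on the subsets of $[N]$, write
\[
\partial_ih(S)=h(S\setminus\{i\})-h(S\cup\{i\}),\qquad \|\nabla h\|^2(S)=\sum_{i\notin S}p_i\,(\partial_ih(S))^2 .
\]
Since $\partial_ih$ does not depend on whether $i\in S$, the Efron--Stein inequality \cite{blm} reads
\begin{equation}\label{eq:ES}
\Var h\le\sum_ip_iq_i\E(\partial_ih)^2=\E\|\nabla h\|^2 .
\end{equation}
With the Cauchy--Schwarz inequality we get two facts. First, if $\partial_ih_k\ge0$ and $\sum_{k=1}^K\partial_ih_k\le M_i$ for all $i$, then $\sum_k\Var h_k\le V$, so
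\begin{equation}\label{eq:sumvar}
\sum_k\sqrt{\Var h_k}\le\sqrt{KV}.
\end{equation}
Second, if $\prob(h=0)\ge\eta$, then $(\E h)^2\le(1-\eta)\E h^2$, so
\begin{equation}\label{eq:zero}
\E h^2\le\eta^{-1}\Var h .
\end{equation}

Fix a code that meets the targets. For $J\subseteq[K]$ put
\[
D_J(S)=H(W_J\mid X_S,W_{[K]\setminus J}),\qquad D=D_{[K]},\qquad f_k(S)=H(W_k\mid X_S,W_1,\dots,W_{k-1}).
\]
The chain rule gives $D=\sum_kf_k$ and $D_J\le\sum_{k\in J}f_k$. Also $\partial_if_k\ge0$. As $X_i$ is a function of the objects,
\begin{equation}\label{eq:dD}
\partial_iD_J(S)=H(X_i\mid X_{S\setminus\{i\}},W_{[K]\setminus J})\in[0,M_i].
\end{equation}
For every $S$ we have
\begin{equation}\label{eq:basic}
\sum_ks_k=H(X_S)+D(S)\le\sum_{i\in S}M_i+D(S).
\end{equation}
Finally, $f_k(S)=0$ when $k\notin F(S)$. So \eqref{eq:sumvar} and \eqref{eq:zero} give
\begin{equation}\label{eq:crude}
\E D\le\sqrt{KV/\eta}.
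\end{equation}
This has the right order. The next three subsections obtain the right constant.

\subsection{From a Code to an Allocation}

The next lemma does not use the targets, and it holds for any access probabilities. Its proof exposes the nodes one at a time, as in the sampling lemma of Karger, Klein and Tarjan \cite{kkt}.

\begin{lemma}\label{lem:grad}
There are a feasible point $x$ of $(P)$, with associated values $v_k$, and a function $\Delta\ge0$ with $\E\Delta\le3\sqrt{KV}+K+\E D$, such that
\begin{equation}\label{eq:grad}
\sum_{i\notin T}p_iM_i\,\partial_iD(T)\le\sum_{k\in F(T)}v_k+\Delta(S)\qquad\text{for all }S\subseteq T\subseteq[N].
\end{equation}
\end{lemma}

\begin{proof}
Number the nodes so that $r_i=q_iM_i$ is nondecreasing. Put $r_0=0$ and $S_i=S\cap[i]$. Define
\[
x_{ki}=\E\,\partial_if_k(S_{i-1})\ge0 .
\]
Then $\sum_kx_{ki}\le M_i$ by \eqref{eq:dD}. Moreover $p_ix_{ki}=\E[f_k(S_{i-1})-f_k(S_i)]$, and these terms sum over $i$ to at most $f_k(\emptyset)=s_k$. So $x$ is feasible.

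Let
\[
g_k(S)=\sum_{i=1}^N(r_i-r_{i-1})f_k(S_{i-1}).
\]
Summation by parts gives $v_k=\sum_ir_ip_ix_{ki}=\E g_k-r_N\E f_k$. The weights $r_i-r_{i-1}$ are nonnegative and have sum $r_N\le1$, so \eqref{eq:sumvar} applies to the $g_k$. Hence
\begin{equation}\label{eq:g}
\E\sum_k|g_k-v_k|\le\sqrt{KV}+\E D .
\end{equation}

For $J\subseteq[K]$ put $\beta_i^J=\partial_iD_J(S_{i-1})$ and
\[
A_J(S)=\sum_{i\notin S}p_iM_i\beta_i^J,\qquad B_J(S)=\sum_{i\in S}q_iM_i\beta_i^J .
\]
A second summation by parts gives
\begin{equation}\label{eq:B}
B_J(S)=\sum_ir_i\big(D_J(S_{i-1})-D_J(S_i)\big)\le\sum_i(r_i-r_{i-1})D_J(S_{i-1})\le\sum_{k\in J}g_k(S).
\end{equation}
Since $\beta_i^J$ depends only on $S_{i-1}$, the sum
\[
A_J-B_J=\sum_iM_i\beta_i^J\,(p_i-\mathbf 1\{i\in S\})
\]
consists of martingale differences. They are bounded by $1$, and their conditional variances are at most $p_iq_iM_i^2$. From $e^u\le1+u+u^2$ for $|u|\le1$, we get $\E e^{\lambda(A_J-B_J)}\le e^{\lambda^2V}$ for $0<\lambda\le1$. Sum over the $2^K$ sets $J$, apply Jensen's inequality, and take $\lambda=\min\{1,\sqrt{K/V}\}$. This gives
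\begin{equation}\label{eq:max}
\E\max_J(A_J-B_J)\le\frac{K\ln2}{\lambda}+\lambda V\le2\sqrt{KV}+K .
\end{equation}
Define $\Delta=\max_J(A_J-B_J)+\sum_k|g_k-v_k|$. It is nonnegative, because $J=\emptyset$ is allowed. The bound on its mean follows from \eqref{eq:g} and \eqref{eq:max}.

Now let $S\subseteq T$ and $J=F(T)$. The objects outside $J$ are functions of $X_T$. So for $i\notin T$,
\[
\partial_iD(T)=H(X_i\mid X_T,W_{[K]\setminus J})\le H(X_i\mid X_{S_{i-1}},W_{[K]\setminus J})=\beta_i^J .
\]
The left side of \eqref{eq:grad} is therefore at most $A_J(S)$. By \eqref{eq:B}, $A_J(S)\le\sum_{k\in J}v_k+\Delta(S)$.
\end{proof}

\subsection{Distances to the Recovery Events}

Put $w_k=v_k+1$. We define $\rho_k(S)\ge0$ by downward induction on $|S|$, using a version on the cube of the upwind scheme for the eikonal equation \cite{rt}. If $k\notin F(S)$, let $\rho_k(S)=0$. This covers $S=[N]$, since $\eps_k<1$. If $k\in F(S)$, let $\rho_k(S)$ be the largest $y$ such that
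\begin{equation}\label{eq:eik}
\sum_{i\notin S}p_i\big((y-\rho_k(S\cup\{i\}))^+\big)^2\le w_k,\qquad y\le\rho_k(S\cup\{i\})+1\quad\text{for all }i\notin S .
\end{equation}
The value $y=0$ is admissible, and the largest value exists.

We check by the same induction that $\rho_k(S)\ge\rho_k(S\cup\{j\})$ for $j\notin S$. This is clear if $k\notin F(S\cup\{j\})$. Otherwise $y=\rho_k(S\cup\{j\})$ satisfies \eqref{eq:eik} at $S$. Indeed, the term $i=j$ vanishes, and $\rho_k(S\cup\{i\})\ge\rho_k(S\cup\{i,j\})$ for the other $i$. It follows that
\begin{equation}\label{eq:rho}
0\le\partial_i\rho_k\le1,\qquad\|\nabla\rho_k\|^2\le w_k .
\end{equation}
Moreover, one of the constraints in \eqref{eq:eik} is tight. So if $k\in F(S)$ and $\partial_i\rho_k(S)<1$ for all $i\notin S$, then $\|\nabla\rho_k\|^2(S)=w_k$.

\begin{lemma}\label{lem:comp}
Let $R=(\sum_k\rho_k^2/w_k)^{1/2}$. For every $S$,
\[
D(S)\le\sum_k\rho_k(S)+2\sqrt{\Delta(S)}\,R(S).
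\]
\end{lemma}

\begin{proof}
Fix $S$ and put $d=\Delta(S)$. Among the sets $T\supseteq S$ that maximize
\[
D(T)-\sum_k\rho_k(T)-2\sqrt d\,R(T),
\]
choose one that is maximal under inclusion. If $F(T)=\emptyset$, the maximum is $0$ and we are done.

Suppose that $F(T)\ne\emptyset$. By the choice of $T$, for every $i\notin T$,
\begin{equation}\label{eq:maxp}
1\ge\partial_iD(T)>\sum_k\partial_i\rho_k(T)+2\sqrt d\,\partial_iR(T).
\end{equation}
All terms on the right are nonnegative, so each $\partial_i\rho_k(T)$ is less than $1$. Hence $\|\nabla\rho_k\|^2(T)=w_k$ for every $k\in F(T)$. In particular $R(T)>0$.

At $T$, and for $i\notin T$, we also have
\[
2R\,\partial_iR\ge\partial_i(R^2)\ge\sum_k\rho_k\,\partial_i\rho_k/w_k .
\]
Square this, drop the nonnegative cross terms, and sum with weights $p_i$. We obtain
\[
4R^2\|\nabla R\|^2\ge\sum_{k\in F(T)}\rho_k^2\|\nabla\rho_k\|^2/w_k^2=R^2 ,
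\]
so $4\|\nabla R\|^2(T)\ge1$. The same operations applied to \eqref{eq:maxp} now give
\[
\|\nabla D\|^2(T)\ge\sum_{k\in F(T)}w_k+d .
\]
But $\partial_iD\le M_i$, so \eqref{eq:grad} gives $\|\nabla D\|^2(T)\le\sum_{k\in F(T)}v_k+d$. This contradicts $w_k>v_k$.
\end{proof}

\subsection{The Mean Distance}

We need Bobkov's isoperimetric inequality \cite{bob} with arbitrary biases and with nearly the Gaussian constant. His induction gives this for slowly varying functions.

\begin{lemma}\label{lem:bob}
Let $0<a<1/2$, $0<\theta\le1/2$ and $\kappa=1+2\theta$. If $h$ takes values in $[a,1-a]$ and $|\partial_ih|\le\theta a$ for all $i$, then
\[
I(\E h)\le\E\Big(I(h)^2+\kappa\sum_ip_iq_i(\partial_ih)^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
First let $N=1$, and put $u=p_1q_1(\partial_1h)^2$. By the remainder formula for linear interpolation and \eqref{eq:psi},
\[
I(\E h)-\E I(h)=\frac{u}{2I(\zeta)}
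\]
for some $\zeta$ between the two values of $h$. By concavity, $I(y)/y$ is nonincreasing and $I(y)/(1-y)$ is nondecreasing. So both values of $h$ satisfy $I(h)\le(1+\theta)I(\zeta)$. Also $I(\zeta)\ge2aI(1/2)=a\sqrt{2/\pi}$, which gives $\kappa u\le\theta^2a^2/2\le\theta^2I(\zeta)^2$. Therefore
\[
\sqrt{I(h)^2+\kappa u}-I(h)\ge\frac{\kappa u}{2I(h)+\sqrt{\kappa u}}\ge\frac{\kappa u}{(2+3\theta)I(\zeta)}\ge\frac{u}{2I(\zeta)} .
\]
Taking means proves the case $N=1$.

For $N>1$, let $\E_N$ denote the mean over the last coordinate. The function $\bar h=\E_Nh$ satisfies the hypotheses, and $\partial_i\bar h=\E_N\partial_ih$ for $i<N$. The case $N=1$ and the convexity of the Euclidean norm give
\[
\Big(I(\bar h)^2+\kappa\sum_{i<N}p_iq_i(\partial_i\bar h)^2\Big)^{1/2}\le\E_N\Big(I(h)^2+\kappa\sum_{i\le N}p_iq_i(\partial_ih)^2\Big)^{1/2}.
\]
Take means and apply the induction hypothesis to $\bar h$.
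\end{proof}

\begin{lemma}\label{lem:mean}
For every $k$, we have $\E\rho_k^2\le w_k/\eta$ and $\E\rho_k\le\psi(\eps_k)\sqrt{w_k}+O(w_k^{5/12})$.
\end{lemma}

\begin{proof}
Put $Z=\rho_k/\sqrt{w_k}$ and $\theta=w_k^{-1/12}$. Then $\prob(Z>0)\le\eps_k$. By \eqref{eq:rho}, $0\le\partial_iZ\le\theta^6$ and $\|\nabla Z\|\le1$. So \eqref{eq:ES} and \eqref{eq:zero} give $\E Z^2\le1/\eta$, which is the first claim. It remains to prove $\E Z\le\psi(\eps_k)+O(\theta)$, and we may assume $\theta\le1/2$.

Let $a=\theta^4$. For $t\ge0$ define
\[
h_t=a+(1-2a)\min\{1,(Z-t)^+/\theta\},\qquad m(t)=\E h_t .
\]
Then $|\partial_ih_t|\le\theta a$. The function $m$ is Lipschitz, and for almost every $t$,
\[
-m'(t)=(1-2a)\,\prob(t<Z<t+\theta)/\theta .
\]
Also $a\le m(t)\le a+(1-2a)\eps_k\le1-\eta$.

Let $E_t$ be the event $t-\theta^6<Z<t+\theta+\theta^6$, and let $G_t=\sum_ip_iq_i(\partial_ih_t)^2$. Outside $E_t$, all $\partial_ih_t$ vanish and $I(h_t)=I(a)$. Hence $\E G_t=\E\|\nabla h_t\|^2\le\prob(E_t)/\theta^2$. By Cauchy--Schwarz, $\E\sqrt{G_t}\le\prob(E_t)/\theta$. Since $I\le1$, Lemma~\ref{lem:bob} yields
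\[
I(m(t))\le I(a)+(1+\sqrt\kappa/\theta)\,\prob(E_t).
\]
Write $\prob(E_t)=\prob(t<Z<t+\theta)+\omega(t)$, so that $\omega\ge0$ and $\int_0^\infty\omega\le2\theta^6$. As $I(a)=O(\sqrt a)$, we get
\[
I(m(t))\le-(1+O(\theta))\,m'(t)+O\big(\theta^2+\omega(t)/\theta\big).
\]
Multiply by $\psi'(m(t))=m(t)/I(m(t))$, which is at most $\psi'(1-\eta)$, and integrate over $[0,1/\theta]$:
\[
\int_0^{1/\theta}m(t)\,dt\le(1+O(\theta))\,\psi(m(0))+O(\theta)\le\psi(\eps_k)+O(\theta).
\]
Finally, $\prob(Z>t+\theta)\le m(t)/(1-2a)$ and $\prob(Z>t)\le1/(\eta t^2)$. Therefore
\[
\E Z\le\theta+\frac1{1-2a}\int_0^{1/\theta}m(t)\,dt+\frac\theta\eta\le\psi(\eps_k)+O(\theta).\qedhere
\]
\end{proof}

We now combine the lemmas. By Lemma~\ref{lem:grad}, \eqref{eq:crude} and $\nu\ge1$, we have $\E\Delta=O(\sqrt{KV})$. By Lemma~\ref{lem:mean}, $\E R^2\le K/\eta$. Hence $\E[\sqrt\Delta\,R]=O(K\nu^{1/4})$. Also $\sqrt{w_k}\le\sqrt{v_k}+1$, and $\sum_kw_k^{5/12}\le K(2\nu)^{5/12}$ by concavity. Since $x$ is feasible for $(P)$, Lemmas \ref{lem:comp} and \ref{lem:mean} give
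\begin{equation}\label{eq:ED}
\E D\le\Gamma+O(K\nu^{5/12}).
\end{equation}
Together with \eqref{eq:basic}, this already gives the converse in Corollary~\ref{cor}(i).

\subsection{The Term of Order $\sqrt V$}

To gain the last term we lower the access probabilities and differentiate the conditional entropy, as in the area theorem \cite{akt}. We may assume that $\nu$ exceeds a large constant, since otherwise (a) follows from \eqref{eq:basic} and \eqref{eq:crude}.

Let $Y=\sum_{i\in S}M_i$ and $t_0=\nu^{1/12}$. For $0\le t\le t_0$, let $\prob_t$ be the law whose density with respect to $\prob$ is proportional to $e^{-tY/\sqrt V}$. It is a product law, and its access probabilities satisfy $p_i'(t)=-p_i(t)q_i(t)M_i/\sqrt V$. The mean $C_t$ and the variance $V_t$ of $Y$ under $\prob_t$ therefore satisfy
\[
C_t'=-V_t/\sqrt V,\qquad V_t=V+O(t_0\sqrt V),\qquad C_t=C-t\sqrt V+O(t_0^2).
\]
Similarly,
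\[
\frac{d}{dt}\E_tD=\frac1{\sqrt V}\,\E_t\sum_{i\notin S}p_i(t)M_i\,\partial_iD(S).
\]
By \eqref{eq:dD} this is at most $V_t/\sqrt V$, so \eqref{eq:crude} gives $\E_tD=O(t_0\sqrt{KV})$. Put $e_t=\max_k\prob_t(k\in F(S))$. Lemma~\ref{lem:grad}, applied to $\prob_t$ with $T=S$, now gives
\begin{equation}\label{eq:ode}
\frac{d}{dt}\big(C_t+\E_tD\big)\le-(1-e_t)\frac{V_t}{\sqrt V}+O(t_0\sqrt K)=-(1-e_t)\sqrt V+O(t_0\sqrt K).
\end{equation}

By \eqref{eq:BE}, there is $y=C-\tau\sqrt V+O(1)$ with $\prob(Y\le y)\ge\eps$. The density of $\prob_t$ is a decreasing function of $Y$, so the Neyman--Pearson lemma gives $e_t\le\prob_t(Y\le y)$. Applying \eqref{eq:BE} under $\prob_t$, we get
\[
1-e_t\ge Q(t-\tau)-O(t_0^2/\sqrt V).
\]
Moreover $\int_0^{t_0}Q(t-\tau)\,dt=\psi(1-\eps)-O(1/t_0)$. Average \eqref{eq:basic} under $\prob_{t_0}$ and integrate \eqref{eq:ode}:
\[
\sum_ks_k\le C_{t_0}+\E_{t_0}D\le C+\E D-\psi(1-\eps)\sqrt V+O\big(\sqrt V/t_0+t_0^3+t_0^2\sqrt K\big).
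\]
Each term of the remainder is at most $K\nu^{5/12}$. With \eqref{eq:ED}, this proves (a).\hfill$\square$

\section{Proof of Theorem \ref{th:gen}(b)}\label{app:ach}

\emph{Groups.} We round a solution of $(P)$ by the vertex argument of \cite{lst}. Take an optimal point, and consider all feasible points with the same values of $\sum_ip_ix_{ki}$ and of $v_k$ for every $k$. With one slack variable per node, this polytope is defined by $N+2K$ equations in nonnegative variables. A vertex $x$ thus has at most $N+2K$ nonzero variables. Every node has at least one, so at most $2K$ nodes have more than one.

Let $U_k=\{i:x_{ki}=M_i\}$, and put
\[
\mu_k=\sum_{i\in U_k}p_iM_i,\qquad\tilde v_k=\sum_{i\in U_k}p_iq_iM_i^2 .
\]
Then $\tilde v_k\le\mu_k\le s_k$, $\tilde v_k\le v_k$ and $\sum_k(v_k-\tilde v_k)\le K/2$. By Cauchy--Schwarz, $\sum_k(\sqrt{v_k}-\sqrt{\tilde v_k})\le K$.

\emph{Shares.} We use real amounts in \eqref{eq:Lambda} and round them at the end. Put $\gamma=\nu^{-1/4}$. Let $y_i=(1-\gamma)M_i$ inside the groups and $y_i=0$ outside, and let $z_i=M_i-y_i$. Then $Y_k$ has standard deviation $\sigma_k=(1-\gamma)\sqrt{\tilde v_k}$, and
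\begin{equation}\label{eq:shares}
s_k-\E Y_k\ge\gamma\mu_k\ge\gamma\sigma_k^2,\qquad\sum_k\psi(\eps_k)\sigma_k\ge\Gamma-O(K\nu^{1/4}).
\end{equation}

\emph{Thresholds.} Put $\delta=\min\{\eps_{\min}/2,K^{-1/2}\}$. We choose $a_k\in[0,s_k]$ such that
\begin{equation}\label{eq:thr}
\prob(Y_k<a_k)\le\eps_k-\delta,\qquad\E\widehat Y_k\ge\E Y_k+\sigma_k\big(\psi(\eps_k)-\delta\psi'(\eps)\big)-O(1/\gamma).
\end{equation}
If $\sigma_k<4/\eta$, take $a_k=0$. Then $\widehat Y_k\ge Y_k-|Y_k-\E Y_k|$, and \eqref{eq:thr} follows.

Otherwise let $\eps_k'=\eps_k-\delta-1/\sigma_k\ge\eta/4$, and put
\[
u_k=\E Y_k-\sigma_kQ^{-1}(\eps_k'),\qquad a_k=\min\{s_k,u_k^+\}.
\]
The first bound of \eqref{eq:BE} gives the first part of \eqref{eq:thr}. For $Y_k'=\max\{u_k,Y_k\}$, the second bound of \eqref{eq:BE} and the convexity of $\psi$ give
\[
\E Y_k'-\E Y_k\ge\sigma_k\psi(\eps_k')-1\ge\sigma_k\big(\psi(\eps_k)-\delta\psi'(\eps)\big)-O(1).
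\]
Now $\widehat Y_k=Y_k'-(Y_k'-s_k)^+$. We have $(u-d)^+\le u^2/(4d)$ for $d>0$, so \eqref{eq:shares} gives
\[
\E(Y_k'-s_k)^+\le\frac{\E(Y_k'-\E Y_k)^2}{4\gamma\sigma_k^2}\le\frac{1+Q^{-1}(\eps_k')^2}{4\gamma}=O(1/\gamma).
\]
This proves \eqref{eq:thr}.

\emph{The pool.} We have $\sum_{k=0}^K\E Y_k=C$ and $\delta\sum_k\sigma_k\le\delta\sqrt{KV}\le\sqrt V$. So \eqref{eq:shares} and \eqref{eq:thr} yield
\[
\E\Lambda\ge C+\Gamma-\psi'(\eps)\sqrt V-O(K\nu^{1/4}).
\]
Adding node $i$ to $S$ raises $\Lambda$ by an amount in $[0,M_i]$. The Doob martingale of $\Lambda$ therefore has increments bounded by $1$, with total conditional variance at most $V$. Freedman's inequality \cite{free} gives $\prob(\Lambda\le\E\Lambda-u)\le e^{-u^2/(2V+2u)}$.

Take $\ell=\ln(1/\delta)$ and $u=\sqrt{2V\ell}+2\ell$, so that this bound is at most $\delta$. Note that $\ell=O(K)$ and $b=\psi'(\eps)+\sqrt{2\ell}$. Under the hypothesis of (b), with $c$ large enough, it follows that $\Lambda\ge\sum_js_j+1$ with probability at least $1-\delta$. For each $k$, this event and the event $Y_k\ge a_k$ hold together with probability at least $1-\eps_k$.

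\emph{Rounding.} Let one unit consist of $n$ symbols. Replace $y_i$, $z_i$, $s_k$ and $a_k$ by $\lfloor ny_i\rfloor$, $\lfloor nz_i\rfloor$, $\lceil ns_k\rceil$ and $(\lfloor na_k\rfloor-N)^+$. The memory limits still hold, and every $S$ that satisfied $Y_k\ge a_k$ still does. Measured in units, $\Lambda-\sum_js_j$ changes by less than $1$ for all $S$ when $n$ is large. Lemma~\ref{lem:pool} now provides the code.\hfill$\square$

\section{Proofs of Theorem \ref{th:main}, Corollary \ref{cor} and Theorem \ref{th:strong}}\label{app:rest}

\begin{proof}[Proof of Theorem \ref{th:main}]
Apply Theorem~\ref{th:gen} with $\eta=\min\{\eps,1-\eps\}$. Since $\sum_kv_k\le V$, we have $\Gamma\le\psi(\eps)\sqrt{KV}$ for any sizes. This gives \eqref{eq:up}.

For \eqref{eq:low}, define $s_0$ by $Ks_0=C-b\sqrt V-cK\nu^{1/4}$. Then $C-Ks_0=O(\sqrt{KV})$. If $s_0\le0$, then $V\le C=O(\sqrt{KV})$. In that case $V$ and $C$ are $O(K)$, and \eqref{eq:low} follows from $L^*\ge0$.

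Suppose that $s_0>0$. Let $\Gamma(s)$ be the value of $(P)$ when all sizes equal $s$. The point $x_{ki}=M_is_0/C$ is feasible for $s=s_0$. Using $C\ge V$, we get
\[
\Gamma(s_0)\ge\psi(\eps)\sqrt{KV}\sqrt{Ks_0/C}\ge\psi(\eps)\sqrt{KV}-O(K).
\]
As $\Gamma(s)$ is nondecreasing, the size $s=s_0+\Gamma(s_0)/K$ satisfies the hypothesis of Theorem~\ref{th:gen}(b). This gives \eqref{eq:low}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (i) is immediate, because $b=o(\sqrt K)$.

For (ii), write $\psi=\psi(\eps)$ and $y=\psi\sqrt K$. When $\nu$ is large in terms of $\eps$ and $\delta$, both remainders in Theorem~\ref{th:main} are at most $\delta y\sqrt V/2$. The upper bound then follows from $\psi(1-\eps)\ge\tau$.

For the lower bound, note that $\sqrt{\ln K}\le\sqrt{2\ln(1/\psi)}+\sqrt{2y}$. As $\eps\to0$, we have $\tau\to\infty$, $\psi'(\eps)\to0$ and $\psi\sim\eps/\tau$. So both $\sqrt{2\ln(2/\eps)}$ and $\sqrt{2\ln(1/\psi)}$ equal $(1+o(1))\tau$. Also $\sqrt{2y}\le(\tau+y)/\sqrt{2\tau}$. Hence $b\le\tau+\delta(\tau+y)/2$ for all $K$ once $\eps$ is small.
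\end{proof}

\begin{proof}[Proof of Theorem \ref{th:strong}]
Here constants depend only on $p$ and $\eps$. If $K=o(N)$, Theorem~\ref{th:main} gives $L^*=pN+O(\sqrt{KN})=pN+o(N)$.

Let $K\ge\alpha N$. Fix a small $\beta>0$ and put $K'=\lfloor\beta N\rfloor$. By \eqref{eq:low},
\[
L^*(K',\eps)/N\ge p+\psi(\eps)\sqrt{\beta p(1-p)}-O(\beta^{3/4})-o(1).
\]
Take a code for $K'$ objects, and let $m=\lceil K/K'\rceil$. Store $m$ copies of this code side by side, with independent objects, and raise the base of the logarithm to the power $m$. This gives $mK'\ge K$ objects, each $m$ times smaller, with the same memory limits and failure probabilities. Keep $K$ of them and fix the values of the others. It follows that
\[
L^*(K,\eps)\ge\frac{K}{mK'}\,L^*(K',\eps)\ge\frac{L^*(K',\eps)}{1+\beta/\alpha}.
\]
For small $\beta$, the gain of order $\sqrt\beta$ exceeds the losses of order $\beta^{3/4}$ and $\beta/\alpha$. Hence $\liminf L^*/N>p$. If $K/N$ does not tend to $0$, this argument applies along a subsequence.
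\end{proof}

\begin{thebibliography}{99}
\bibitem{ao} I.~Andriyanova and P.~M. Olmos, ``On distributed storage allocations for memory-limited systems,'' arXiv:1504.04137, 2015.
\bibitem{ldh} D.~Leong, A.~G. Dimakis, and T.~Ho, ``Distributed storage allocations,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~7, pp. 4733--4752, 2012.
\bibitem{ncd} V.~Ntranos, G.~Caire, and A.~G. Dimakis, ``Allocations for heterogenous distributed storage,'' in \emph{Proc. ISIT}, 2012.
\bibitem{ppv} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, 2010.
\bibitem{rnat} K.~P. Roshandeh, M.~Noori, M.~Ardakani, and C.~Tellambura, ``Storage allocation for multi-class distributed data storage systems,'' arXiv:1701.06506, 2017.
\bibitem{pet} A.~Albanese, J.~Bl\"omer, J.~Edmonds, M.~Luby, and M.~Sudan, ``Priority encoding transmission,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.
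\bibitem{yz} R.~W. Yeung and Z.~Zhang, ``On symmetrical multilevel diversity coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~2, 1999.
\bibitem{rp} H.~Roozbehani and Y.~Polyanskiy, ``Low density majority codes and the problem of graceful degradation,'' arXiv:1911.12263, 2019.
\bibitem{pyr} C.~Huang, M.~Chen, and J.~Li, ``Pyramid codes: Flexible schemes to trade space for access efficiency in reliable data storage systems,'' in \emph{Proc. IEEE NCA}, 2007.
\bibitem{yhcd} S.~Yang, A.~Hareedy, R.~Calderbank, and L.~Dolecek, ``Hierarchical coding to enable scalability and flexibility in heterogeneous cloud storage,'' arXiv:1905.02279, 2019.
\bibitem{kpv} V.~Kostina, Y.~Polyanskiy, and S.~Verd\'u, ``Variable-length compression allowing errors,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~8, 2015.
\bibitem{shev} I.~G. Shevtsova, ``An improvement of convergence rate estimates in the Lyapunov theorem,'' \emph{Doklady Mathematics}, vol.~82, no.~3, 2010.
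\bibitem{gold} L.~Goldstein, ``Bounds on the constant in the mean central limit theorem,'' \emph{Ann. Probab.}, vol.~38, no.~4, 2010.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{kkt} D.~R. Karger, P.~N. Klein, and R.~E. Tarjan, ``A randomized linear-time algorithm to find minimum spanning trees,'' \emph{J. ACM}, vol.~42, no.~2, 1995.
\bibitem{rt} E.~Rouy and A.~Tourin, ``A viscosity solutions approach to shape-from-shading,'' \emph{SIAM J. Numer. Anal.}, vol.~29, no.~3, 1992.
\bibitem{bob} S.~G. Bobkov, ``An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space,'' \emph{Ann. Probab.}, vol.~25, no.~1, 1997.
\bibitem{akt} A.~Ashikhmin, G.~Kramer, and S.~ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~11, 2004.
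\bibitem{lst} J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos, ``Approximation algorithms for scheduling unrelated parallel machines,'' \emph{Math. Programming}, vol.~46, 1990.
\bibitem{free} D.~A. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol.~3, no.~1, 1975.
\end{thebibliography}
\end{document}
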